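# Selective Convergence of the Semismooth Conjugate Gradients Method — A Short Proof

Claude

*Autonomous unpublished manuscript*

Bethke, Griewank and Walther showed that their conjugate gradients method with exact line search, applied to a semismooth objective with bounded initial level set, cannot converge to a point that is not Clarke stationary. More generally, in every infinite run the convex hull of the Clarke differentials at the cluster points contains zero. We derive both results, under the same assumptions, from a single one-step identity. If they failed, the squared distance from the inverted search direction to a separating vector would eventually drop by at least a fixed positive amount in every iteration. This is a classical argument for the perceptron. A short verification of the line search makes the proof self-contained.

**Keywords:** Clarke stationarity, Semismoothness, Conjugate gradient method, Relaxation method, Perceptron

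## 1 Introduction and motivation

A single generalized gradient of a nonsmooth function $f\colon\mathbb{R}^n\to\mathbb{R}$ need not provide a descent direction, so descent methods combine several of them. Conjugate subgradient methods, which go back to Wolfe [12] in the convex case, can do so with very little memory. They usually include restarts that discard outdated information, see, e.g., [7].

Bethke, Griewank and Walther [3] proposed a variant for semismooth objectives that needs neither convexity nor restarts. A line search along $d_{k-1}$ yields an iterate $x_k$ and a generalized gradient $g_k$ orthogonal to $d_{k-1}$. The next direction $d_k$ is the shortest vector on the segment from $d_{k-1}$ to $-g_k$. For a bounded initial level set and an exact line search, their Theorem 1 states that a limit of the iterates must be Clarke stationary. Their Theorem 2 extends this to a statement about the whole set of cluster points. All numbers and comparisons refer to the January 2023 version of [3], whose proofs are the only ones known to us.

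Those proofs follow the history of the iteration. They expand $d_k$ as a weighted sum of all earlier gradients, show that $d_k\to0$, split off an initial part of the sum and compare the renormalized remainder with $\varepsilon$-neighborhoods of Clarke differentials. This is done once for each theorem. The second proof also distinguishes whether the $g_k$ stay away from zero, and it estimates the distance of the iterates to their cluster set.

The proof given here needs none of these steps. The inverted directions $p_k:=-d_k/\|d_k\|^2$ satisfy

$$\|p_k-v\|^2=\|p_{k-1}-v\|^2-\frac{2\langle g_k,v\rangle-1}{\|g_k\|^2}\qquad\text{for every } v\in\mathbb{R}^n .$$

Since a square cannot become negative, bounded gradients cannot remain in a half-space $\langle\,\cdot\,,v\rangle\ge1$ forever. Both theorems then follow by separation.

The ingredients have well-known origins. The recurrence behind the identity is a rescaling of the Fletcher–Reeves recurrence in [3, Lemma 5], a connection already observed by Wolfe. It is also a projection step of Kaczmarz [6]. Computing search directions by steps of this type is an idea from the relaxation subgradient methods of Krutikov and coauthors, see, e.g., [8]. Monitoring the distance to a solution of a system of linear inequalities is the technique of Agmon [1] and of Motzkin and Schoenberg [10]. With a fixed decrease per step it becomes Ridgway's proof [11] of perceptron convergence, see [4] and the recent generalization [2]. Our contribution is the observation that this argument, applied to $p_k$, replaces both convergence proofs of [3]. No result of these works is assumed below.

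Section 2 collects the tools from nonsmooth analysis. Section 3 states the method and checks that its steps can be carried out. Section 4 contains the convergence proof, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal{D}_f$ is the set of points where $f$ is differentiable, and $\mathcal{L}_f(x):=\{y\in\mathbb{R}^n: f(y)\le f(x)\}$.

## 2 Required tools from nonsmooth analysis

**Generalized differentials and separation** Let $f$ be locally Lipschitz continuous. Then $\mathcal{D}_f$ is dense by Rademacher's theorem. The Bouligand differential $\partial_Bf(x)$ consists of all limits of sequences $\nabla f(y_j)$ with $\mathcal{D}_f\ni y_j\to x$. Its convex hull is the Clarke differential $\partial_Cf(x)$ [5, Theorem 2.5.1], and $x$ is *Clarke stationary* if $0\in\partial_Cf(x)$. We use three textbook facts.

- **(F1)** The map $\partial_Cf$ is bounded on bounded sets and has a closed graph [5, Propositions 2.1.2 and 2.1.5].
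- **(F2)** If $f$ is convex near $x$ and $0\in\partial_Cf(x)$, then $x$ is a local minimizer [5, Proposition 2.2.7].
- **(F3)** If $G\subset\mathbb{R}^n$ is nonempty and compact and $0\notin\operatorname{conv}G$, then some $v$ satisfies $\langle g,v\rangle>1$ for all $g\in G$. This is the strict separation of $0$ from the compact convex set $\operatorname{conv}G$.

**Semismooth functions** Write $f'(x;d):=\lim_{\tau\searrow0}(f(x+\tau d)-f(x))/\tau$. The following notion is due to Mifflin [9].

**Definition 1** (Semismoothness)**.** A locally Lipschitz continuous $f$ is *semismooth*, written $f\in\mathcal{C}^1_{\rm sem}(\mathbb{R}^n)$, if for all $x,d\in\mathbb{R}^n$ the derivative $f'(x;d)$ exists and $\langle g_j,d\rangle\to f'(x;d)$ whenever

$$\tau_j\searrow0,\qquad (y_j-x)/\tau_j\to d,\qquad g_j\in\partial_Cf(y_j).$$

As in [3], the *directionally active gradients* are the elements of

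$$\partial f(x;d):=\{g\in\partial_Bf(x):\langle g,d\rangle=f'(x;d)\}.$$

The restriction $l(t):=f(x+td)$ has the right and left derivatives $l'_\pm(t)=\pm f'(x+td;\pm d)$. The next lemma and its proof are essentially those of [3, Lemmas 1 and 2].

**Lemma 1.** *Let $f\in\mathcal{C}^1_{\rm sem}(\mathbb{R}^n)$, $x,d\in\mathbb{R}^n$ and $l(t):=f(x+td)$. Then $\partial f(x;d)\ne\emptyset$, and for all $t\in\mathbb{R}$*

$$\lim_{\tau\searrow0}l'_+(t\pm\tau)=l'_\pm(t). \tag{1}$$

*Proof.* Pick $y_j\in\mathcal{D}_f$ within distance $j^{-2}$ of $x+d/j$. The bounded sequence $\nabla f(y_j)$ has a cluster point, which lies in $\partial f(x;d)$ by Definition 1.

For $\tau_j\searrow0$ we may therefore choose $g_j\in\partial f(x+(t\pm\tau_j)d;d)$. Definition 1 at $x+td$ in direction $\pm d$ gives $l'_+(t\pm\tau_j)=\langle g_j,d\rangle\to\pm f'(x+td;\pm d)$. □

## 3 The method in brief

Algorithms 1 and 2 restate the method of [3]. The line search is exact in the sense used there: if its loop does not end, its output is the common limit of the two ends of the bracket. All results hold for every admissible choice of trial points and active gradients.

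---

**Algorithm 1** Semismooth conjugate gradients

**Require:** $f\in\mathcal{C}^1_{\rm sem}(\mathbb{R}^n)$, $x_0\in\mathbb{R}^n$ with $\mathcal{L}_f(x_0)$ bounded, $d_0\neq0$. For $k=1,2,\dots$:

1. Let $d$ be the first of $d_{k-1},-d_{k-1}$ with $f'(x_{k-1};d)<0$. Set $x_k=x_{k-1}+t_*d$, where $t_*$ is the output of Algorithm 2 for $l(t)=f(x_{k-1}+td)$. If there is no such $d$, take the *null-step* $x_k=x_{k-1}$.
2. Choose $g_\pm\in\partial f(x_k;\pm d_{k-1})$, let $s_\pm=f'(x_k;\pm d_{k-1})$, and set
$$g_k=\frac{s_+g_-+s_-g_+}{s_++s_-}\quad\text{if } s_++s_-\ne0,\qquad g_k=\frac{g_++g_-}{2}\quad\text{otherwise.}$$
3. Set
$$d_k=\frac{\|g_k\|^2d_{k-1}-\|d_{k-1}\|^2g_k}{\|g_k\|^2+\|d_{k-1}\|^2} \tag{2}$$
and stop if $d_k=0$.

---

**Algorithm 2** Line search

**Require:** $l'_+(0)<0$, $0<q<1/2$, $Q>1$. Start with $(a,t,b)=(0,1,\infty)$ and repeat:

1. If $l(t)<l(a)$ and $l'_-(t)\le0\le l'_+(t)$, return $t$.
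2. If $l(t)<l(a)$ and $l'_+(t)<0$, set $a\leftarrow t$. Otherwise set $b\leftarrow t$.
3. If $b<\infty$, choose $t\in[a+q(b-a),\,b-q(b-a)]$. Otherwise choose $t>Qa$.

---

**The bracketing line search** The following lemma corresponds to [3, Lemma 4]. We use the same nested brackets, but a difference quotient takes the place of the auxiliary sequences constructed there.

**Lemma 2.** *Let $f\in\mathcal{C}^1_{\rm sem}(\mathbb{R}^n)$, let $\mathcal{L}_f(x)$ be bounded and $f'(x;d)<0$. For $l(t):=f(x+td)$, Algorithm 2 has an output $t_*$, and*

$$l(t_*)\le l(0),\qquad l'_-(t_*)\le0\le l'_+(t_*).$$

*Proof.* Every update of $a$ strictly decreases $l(a)$ and preserves $l'_+(a)<0$. In particular, the claim holds if the algorithm returns in step 1.

Otherwise let $a_i<b_i$ be the ends of the bracket after $i$ passes. While $b_i=\infty$, the $a_i$ grow at least geometrically and $x+a_id\in\mathcal{L}_f(x)$. So $b_i$ becomes finite, and from then on each pass multiplies $b_i-a_i$ by at most $1-q$. Hence both ends converge monotonically to some $t_*$, and $l(t_*)\le l(a_j)\le l(0)$ for all $j$. Each finite $b_i$ has failed the test in step 2, so

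$$l'_+(b_i)\ge0\qquad\text{or}\qquad l(b_i)\ge l(a_j)\ge l(t_*)\ \text{ for some } j. \tag{3}$$

If $b_i>t_*$ for all $i$, then both $l'_+(b_i)$ and $(l(b_i)-l(t_*))/(b_i-t_*)$ tend to $l'_+(t_*)$, the former by (1). By (3) the larger of the two is nonnegative. If instead $b_i=t_*$ for some $i$, then all later passes update $a$. Thus $l(a_j)>l(t_*)=l(b_i)$ for all $j$, which excludes the second alternative in (3). In both cases $l'_+(t_*)\ge0$.

Since $l'_+(a_i)<0$, it follows that $a_i<t_*$ for all $i$, and (1) gives $l'_-(t_*)=\lim_i l'_+(a_i)\le0$. □

**The orthogonal gradient** Apart from the update (2), the convergence proof uses only the following properties of the method.

**Corollary 1.** *Under the requirements of Algorithm 1, every iteration until it stops is well defined and satisfies*

$$f(x_k)\le f(x_{k-1}),\qquad g_k\in\partial_Cf(x_k),\qquad\langle g_k,d_{k-1}\rangle=0. \tag{4}$$

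*Proof.* By induction, $\mathcal{L}_f(x_{k-1})\subseteq\mathcal{L}_f(x_0)$ is bounded. Lemma 2, or the condition for a null-step, gives $f(x_k)\le f(x_{k-1})$ and $s_\pm\ge0$. The gradients $g_\pm$ exist by Lemma 1, and $g_k$ is a convex combination of them. Orthogonality follows from $\langle g_\pm,d_{k-1}\rangle=\pm s_\pm$, where $s_+=s_-=0$ in the second case of step 2. □

## 4 Convergence properties

**Relation to the relaxation method** For $d_k\neq0$ let $p_k:=-d_k/\|d_k\|^2$.

**Lemma 3** (Distance identity)**.** *Let $d_{k-1}\ne0$ and $\langle g_k,d_{k-1}\rangle=0$, and define $d_k$ by (2). Then $d_k=0$ if and only if $g_k=0$. If $g_k\ne0$, then for every $v\in\mathbb{R}^n$*

$$\|p_k-v\|^2=\|p_{k-1}-v\|^2-\frac{2\langle g_k,v\rangle-1}{\|g_k\|^2}. \tag{5}$$

*Proof.* Pythagoras' theorem applied to (2) gives

$$\|d_k\|^2=\frac{\|g_k\|^2\|d_{k-1}\|^2}{\|g_k\|^2+\|d_{k-1}\|^2},$$

which proves the first claim. Dividing (2) by this number yields $p_k=p_{k-1}+g_k/\|g_k\|^2$. Now subtract $v$, take squared norms and use $\langle g_k,p_{k-1}\rangle=0$. □

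Geometrically, $p_k$ is the orthogonal projection of $p_{k-1}$ onto the half-space $\{v:\langle g_k,v\rangle\ge1\}$. It is therefore closer than $p_{k-1}$ to every point of that half-space.

**Limits and cluster points** The next theorem comprises all assertions of Theorems 1 and 2 in [3].

**Theorem 1** (Selective convergence)**.** *Let $f\in\mathcal{C}^1_{\rm sem}(\mathbb{R}^n)$, let $\mathcal{L}_f(x_0)$ be bounded and let $d_0\neq0$. If Algorithm 1 stops in iteration $K$, then $x_K$ is Clarke stationary. If it does not stop, the following hold.*

*(i) The set $X_*$ of cluster points of $(x_k)$ is nonempty, $f$ is constant on it, and*

$$0\in\operatorname{conv}\bigcup_{x_*\in X_*}\partial_Cf(x_*). \tag{6}$$

*(ii) If $x_k\to x_*$, or equivalently $X_*=\{x_*\}$, then $x_*$ is Clarke stationary. If moreover $f$ is convex near $x_*$, then $x_*$ is a local minimizer.*

*(iii) At a point that is not the limit of $(x_k)$, only finitely many consecutive null-steps occur.*

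*Proof.* If $d_K=0$, then $0=g_K\in\partial_Cf(x_K)$ by Lemma 3 and (4). So let the run be infinite.

By (4) the iterates lie in the compact set $\mathcal{L}_f(x_0)$ and $f(x_k)$ is nonincreasing. Hence $X_*\ne\emptyset$, and $f=\lim_kf(x_k)$ on $X_*$. By (F1) and Lemma 3 there is an $L$ with $0<\|g_k\|\le L$ for all $k\geq1$. Thus the set $G$ of cluster points of $(g_k)$ is nonempty and compact. Any subsequence along which $g_k$ converges can be thinned so that $x_k$ converges too, so (F1) shows that $G$ is contained in the union in (6).

Suppose that $0\notin\operatorname{conv}G$, and take $v$ from (F3). Then $\langle g_k,v\rangle\ge1$ for all large $k$, since otherwise some $g\in G$ would satisfy $\langle g,v\rangle\le1$. For all large $k$, Equation (5) now gives

$$0\le\|p_k-v\|^2\le\|p_{k-1}-v\|^2-L^{-2},$$

which is impossible. Hence $0\in\operatorname{conv}G$, and (i) is proved.

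Assertion (ii) follows from (6), the convexity of $\partial_Cf(x_*)$ and (F2). Finally, infinitely many consecutive null-steps at a point make that point the limit of $(x_k)$, which is (iii). □

**Counting null-steps** The same identity bounds the time spent at a nonstationary point.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $0<\sigma\le\|g\|\le L$ for all $g\in\partial_Cf(x_k)$. If $x_k=x_{k+1}=\dots=x_{k+m}$, then*

$$m\le\frac{L^2}{\sigma^2}\left(1+\frac{2\sigma}{\|d_k\|}\right).$$

*Proof.* Let $u$ be the unit vector in the direction of the shortest element of $\partial_Cf(x_k)$. By convexity, $\langle g,u\rangle\ge\sigma$ on this set. Put $r:=\|p_k\|=1/\|d_k\|$ and $v:=(r+1/\sigma)u$. Summing (5) over the $m$ null-steps gives

$$m\,\frac{1+2\sigma r}{L^2}\le\|p_k-v\|^2\le\frac{(1+2\sigma r)^2}{\sigma^2}.\qquad\square$$

## 5 Summary and outlook

After inversion, the direction update of Bethke, Griewank and Walther is a projection onto a half-space. The resulting identity (5) and one separating vector give both of their convergence theorems under the original assumptions. Semismoothness is needed only to establish the three properties (4). The proof also shows that zero lies in the convex hull of the cluster points of the gradients actually computed.

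The argument relies on exact orthogonality, so it does not cover a truncated line search. Nor does it decide whether a nonconvergent sequence of iterates must have a Clarke stationary cluster point, which is also left open in [3].
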